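# The Battery Needed for a Privacy Spectrum: A Multiscale Cramér–Rao Inequality for Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—How large must a battery be to guarantee, over every horizon and for every positive load, the Cramér–Rao bound of stationary Gaussian noise with a prescribed spectrum $f$? For an ideal battery that starts half full, we show that the capacity and rate requirements decouple up to universal constants, and that knowing the consumption in advance saves at most a constant factor. Let $g^*$ be the decreasing rearrangement of $g=f/(4\sin^2\pi\theta)$. Up to universal constants, the required capacity lies between two explicit integrals of $g^*$, and each is attained by a rearrangement of $g$. If $tg^*(t)$ is nondecreasing on $(0,1/2]$, the capacity is of order $\int_0^1\sqrt{g^*(t)/t}\,dt$, wherever the spectral peaks lie. The converse rests on a Cramér–Rao inequality in which the standard deviations of different scales add. It also gives a singular-value lower bound on the maximum error of $(\varepsilon,\delta)$-differentially private invertible convolutions, for small $\varepsilon+\delta$ and counts ranging up to at least $1/(\varepsilon+\delta)$.**

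***Index Terms*—Smart meters; Fisher information; Bounded noise; Differential privacy.**

## I. Introduction

Appliances and routines leave traces at many frequencies of a household's consumption. A battery can mask these traces, but its charge must stay in a fixed interval. Farokhi and Sandberg [1], [2] proposed measuring the resulting privacy by the Fisher information matrix, and optimized its trace or the trace of its inverse. A trace does not say which features are protected. Indeed, maximizing the trace of the inverse can put all the protection at one frequency (Remark 1).

We therefore prescribe the Cramér–Rao bound at every frequency and ask what battery can deliver it. A variance calculation requires a capacity of order at least $(\int g)^{1/2}$, where $g$ is the prescribed spectrum expressed in terms of the charge. This can be far too optimistic. For an ideal battery and unrestricted positive loads, we prove that the capacity lies, up to universal constants, between

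$$\Lambda_-(g)=\int_0^1\sqrt{\frac{g^*(t)}{t}}\,dt\qquad\text{and}\qquad \Lambda_+(g)=\int_0^1\Big(\int_0^tg^*\Big)^{1/2}\frac{dt}{t\sqrt{\log(e/t)}}.$$

For every $g^*$, these are the orders of the cheapest and the most expensive placement of the spectrum. They agree when $tg^*(t)$ is nondecreasing on $(0,1/2]$.

Mutual-information limits for batteries are studied in [3], [4]. For Fisher information, independent squared-cosine noise handles a flat $g$ [1], [5]. For general linear queries, the covariance bounds of [6], [7] determine the maximum error only up to the square root of a logarithm. The missing factor has been found for summation operators, in the small ball problem for the Brownian sheet [8], [9] and in private continual counting [10], [11]. Those results exploit intervals, boxes or trees. Our main inequality, Theorem 2, assumes only bounds on norms, ranks, traces and diagonal entries. It therefore applies to arbitrary measurable sets of frequencies, which to our knowledge is new.

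Conditions shaped like $\Lambda_\pm$ are classical for the continuity of random Fourier series with independent coefficients [12], [13]. Here the noise may have any dependence. Our converse builds an adaptive Riesz product. It borrows the grouping of frequencies by cardinality from [14], the summable loss of frame bounds from [15], and the divergence of a convex projection from [16].

Section II states the problem, and Section III reduces it to one about bounded noise. Section IV proves the converse. Section V constructs policies and proves sharpness. Section VI treats convolutions and differential privacy, and Section VII concludes.

## II. Problem Formulation

Over a horizon $T$, the household consumes $s\in\mathcal S=(0,\infty)^T$, draws $b$ from the battery, and shows $x=s-b$ to the meter. The battery has capacity $c$, initial charge $c/2$ and rate limit $r\in(0,\infty]$. Thus $b$ must lie in

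$$\mathcal B=\Big\{b\in\mathbb R^T:\ \Big|\sum_{i\le k}b_i\Big|\le c/2,\ \ |b_k|\le r\ \text{ for all }k\Big\}.$$

A policy is a conditional density $\gamma(b|s)$ on $\mathcal B$. It may depend on all of $s$. We keep the regularity condition of [1].

*Assumption 1:* The policy is $C^2$ on $\mathcal B\times\mathcal S$ and vanishes for $b\in\partial\mathcal B$.

Let $\mathcal I(s)$ be the Fisher information matrix of $x$ about $s$. A *spectrum* is an even measurable function $g\ge0$ on $[-1/2,1/2]$, and $g^*(t)=\inf\{\lambda\ge0:|\{g>\lambda\}|\le t\}$. Put $\mathrm e(u)=e^{2\pi iu}$. For integrable $g$, define the Toeplitz matrix $\Sigma_T(g)$ by

$$\alpha^\top\Sigma_T(g)\alpha=\int|\hat\alpha|^2g,\qquad\hat\alpha(\theta)=\sum_k\alpha_k\mathrm e(k\theta).$$

The battery *supports* an integrable spectrum $f$ if, for every $T$, some policy satisfying Assumption 1 has finite $\mathcal I(s)$ and

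$$\Sigma_T(f)^{1/2}\,\mathcal I(s)\,\Sigma_T(f)^{1/2}\preceq\mathrm{Id}\qquad\text{for all }s\in\mathcal S.\tag{1}$$

The Cramér–Rao bound for every linear feature $\alpha^\top s$ is then at least $\int|\hat\alpha|^2f$.

*Problem 1:* Determine which batteries support a given $f$.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants. A bounded random vector $X$ has *score* $\rho=\rho(X)\in L^2$ if $\mathbb E\nabla\varphi(X)=-\mathbb E[\varphi(X)\rho]$ for all $\varphi\in C^1$. Its Fisher matrix is $J(X)=\mathbb E\rho\rho^\top$, which is positive definite. If the identity holds with some square-integrable random vector $R$ in place of $\rho$, then $\rho=\mathbb E[R|X]$, so $J(X)\preceq\mathbb ERR^\top$.

We say that a bounded $X$ *masks* $\Sigma\succeq0$ if

$$|\Sigma^{1/2}\,\mathbb E\nabla\varphi(X)|^2\le\operatorname{Var}\varphi(X)\qquad\text{for all }\varphi\in C^1.\tag{2}$$

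*Lemma 1:*

1. If $X$ masks $\Sigma$, it masks every smaller positive semidefinite matrix, and $AX$ masks $A\Sigma A^\top$. Masking is preserved when the laws converge on a fixed compact set and the matrices converge.
2. If independent $X,X'$ mask $\Sigma,\Sigma'$, then $X+X'$ masks $\Sigma+\Sigma'$.
3. If $X$ has a score, it masks $\Sigma$ exactly when $\Sigma^{1/2}J(X)\Sigma^{1/2}\preceq\mathrm{Id}$.

*Proof:* Part 1 is immediate. Part 2, a form of Stam's inequality [17], follows from $\operatorname{Var}F\ge\operatorname{Var}\mathbb E[F|X]+\operatorname{Var}\mathbb E[F|X']$ for $F=\varphi(X+X')$. Part 3 follows from $\mathbb E\rho=0$ and duality in $L^2$. ∎

To *smooth* $X$ is to add an independent, arbitrarily small vector with density $u^2$, where $u\in C_c^\infty$. The result has a smooth density and a score, and masks whatever $X$ masks. It satisfies (2) also for Lipschitz $\varphi$. Smoothing does not increase $J$.

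Throughout, $\xi,\xi_k$ are independent with the density $\cos^2(\pi u/2)$ on $[-1,1]$ used in [1]. Their Fisher information is $\pi^2$.

*Remark 1:* For load-independent policies and $r=\infty$, the supremum of $\operatorname{Tr}\mathcal I^{-1}$ is $(4T-3)c^2/(4\pi^2)$. By the scalar optimum in [1], each partial sum of $b$ masks at most $c^2/(4\pi^2)$. Taking differences gives the upper bound. It is approached by shrinking and smoothing the partial sums $(-1)^kc\xi/2$. In that limit the meter reveals $s_k+s_{k+1}$ exactly for every $k\ge2$. This motivates the matrix requirement (1).

## III. Reduction to Bounded Noise

Let $a(g)$ be the infimum of all $a$ such that, for every $T$, some random vector in $[-a,a]^T$ masks $\Sigma_T(g)$. Set $a(g)=\infty$ if $g$ is not integrable. By Lemma 1, $a$ is monotone and

$$a(\lambda^2g)=|\lambda|\,a(g),\qquad a\Big(\sum_kg_k\Big)\le\sum_ka(g_k),\qquad a(g)^2\ge\int g.\tag{3}$$

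The last inequality is (2) for a coordinate function.

*Theorem 1:* Let $f$ be an integrable spectrum and $g=f/(4\sin^2\pi\theta)$. If the battery supports $f$, then $c\ge a(g)$ and $r\ge a(f)$. If $c>12a(g)$ and $r>3a(f)$, it supports $f$ with policies that do not depend on $s$.

*Proof:* *Necessity.* Take a policy satisfying (1), and write $\Sigma=\Sigma_T(f)$. Draw $s$ from a smooth prior $p$ with compact support in $\mathcal S$ and finite Fisher matrix $J_p$. The likelihood $\gamma(s-x|s)$ is locally Lipschitz. Integration by parts in $s$, with $x$ fixed, gives

$$\mathbb E\nabla\varphi(b)=-\mathbb E\big[\varphi(b)\,\nabla_s\log\big(p(s)\gamma(s-x|s)\big)\big].$$

Hence, for $v=\Sigma^{1/2}z$,

$$|\mathbb E\partial_v\varphi(b)|\le\big(|z|+(v^\top J_pv)^{1/2}\big)\big(\operatorname{Var}\varphi(b)\big)^{1/2}.$$

Dilate $p$ so that $J_p\to0$. A subsequential limit of the laws of $b$ is supported on $\mathcal B$ and masks $\Sigma$. This proves $r\ge a(f)$.

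Now take such a vector for a horizon $n\ge T$, with partial sums $z_k$. The vector $(z_k-\frac1n\sum_{l\le n}z_l)_{k\le T}$ lies in $[-c,c]^T$. It masks the quadratic form

$$\alpha\mapsto\int\Big|\sum_{k\le T}\alpha_k\Big(\mathrm e(k\theta)-\frac1n\sum_{l\le n}\mathrm e(l\theta)\Big)\Big|^2g(\theta)\,d\theta.$$

Replace $g$ by $\min(g,M)$ and let $n\to\infty$. We obtain $a(\min(g,M))\le c$. By (3), $g$ is integrable, and letting $M\to\infty$ gives $a(g)\le c$.

*Sufficiency.* Choose $a_1>a(g)$ and $a_2>a(f)$ with $12a_1<c$ and $3a_2<r$. Taking differences of a vector that masks $\Sigma_{T+1}(g)$ gives a vector $b^1$ that masks $\Sigma$ and has partial sums bounded by $2a_1$. Take an independent $b^2\in[-a_2,a_2]^T$ that masks $\Sigma$. We may assume that both are smoothed, with densities $\gamma_1,\gamma_2$.

We combine them by Lieb's device of random translation [18]. Given $U=b^1-b^2$, let $b'$ be a conditionally independent copy of $b^1$, and put

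$$Z=b^1-b'=b^2-(b'-U).$$

The partial sums of $Z$ are bounded by $4a_1$ and its entries by $2a_2$. Given $(U,b')$, the density of $b^1$ is proportional to $\gamma_1(\cdot)\gamma_2(\cdot-U)$, whose score is the sum of the two original scores. Hence $J(Z)\preceq J(b^1)+J(b^2)$, and $\sqrt2Z$ masks $\Sigma$. Its support lies in the interior of $\mathcal B$, so smoothing it gives the required policy. ∎

## IV. A Multiscale Cramér–Rao Inequality

### A. Finite Horizon

*Theorem 2:* Let $X\in\mathbb R^T$ be bounded, with a score and Fisher matrix $J$. Let $d_1\ge1$ and $d_{j+1}\ge2d_j$. Suppose that the symmetric matrices $P_1,\dots,P_L$ satisfy

$$0\preceq P_j\preceq\mathrm{Id},\qquad\operatorname{rank}P_j\le2d_j,\qquad\max_kP_j(k,k)\le\frac{d_j}T,\qquad\operatorname{Tr}P_j\ge\frac{d_j}2.$$

Then

$$\mathbb E\|X\|_\infty\gtrsim\sum_{j=1}^L\sigma_j,\qquad\text{where}\quad\sigma_j=\frac{d_j}{\sqrt{T\operatorname{Tr}(P_jJ)}}.$$

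The idea is to reweight the time axis once per scale, so that the weighted mean of $X$ rises by a multiple of $\sigma_j$. Each reweighting must leave the remaining scales usable.

*Proof:* After smoothing, we may assume that $X$ has a smooth compactly supported density and $J(X)\preceq J$.

Put $K_j=(T/d_j)P_j$, so that $K_j(k,k)\le1$ and $\operatorname{Tr}(K_jJ)=d_j/\sigma_j^2$. For a signed measure $\nu$ on $\{1,\dots,T\}$, let

$$\|\nu\|_j^2=\sum_{k,l}K_j(k,l)^2\nu(k)\nu(l).$$

This defines a seminorm, by the Schur product theorem.

For a strictly positive probability vector $\mu$, let $\mathcal K_j$ and $\mathcal Q_j$ be the integral operators on $L^2(\mu)$ with kernels $K_j(k,l)$ and $K_j(k,l)^2$. Both are positive semidefinite with trace at most one. Moreover,

$$\|\mathcal K_j\|_{\rm HS}=\|\mu\|_j,\qquad\langle\psi,\mathcal Q_j\psi\rangle_\mu=\|\psi\mu\|_j^2.$$

The uniform measure satisfies $\int K_j(k,k)\,d\mu\ge1/2$ and $\|\mu\|_j^2=\operatorname{Tr}(P_j^2)/d_j^2\le1/d_j$.

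*Step 1: One scale.* Fix $j$. Let a positive probability vector $\mu$ and a subspace $W$ be Borel functions of $X$ that are invariant under shifts along $\operatorname{range}P_j$. Suppose that, for every value of $X$,

$$\int K_j(k,k)\,d\mu\ge\tfrac12,\qquad\|\mu\|_j\le2d_j^{-1/2},\qquad\dim W\le d_j/64,\tag{4}$$

and that $W$ contains all eigenvectors of $\mathcal K_j$ with eigenvalue above $256/d_j$. Let $\psi$ be the nearest point to $X/\sigma_j$ in the convex set

$$\{\psi:\ \psi\perp W,\ \|\psi\|_\infty\le1\},$$

with distance and orthogonality taken in $L^2(\mu)$. We claim that

$$\mathbb E\langle\psi,X\rangle_\mu\ge\sigma_j/65^2.\tag{5}$$

The convex set contains zero, so $\langle\psi,X\rangle_\mu\ge\sigma_j\|\psi\|_\mu^2$. It suffices to show that $q=(\mathbb E\|\psi\|_\mu^2)^{1/2}$ is at least $1/65$.

Let $F$ be the space of vectors that are orthogonal to $W$ and vanish wherever $|\psi|=1$. Let $\Pi_F$ be the orthogonal projection onto it. Move $X$ by a small vector $v\in\operatorname{range}P_j$, and let $\psi'$ be the new nearest point. The objects $\mu$ and $W$ do not change, and inactive constraints stay inactive. Both residuals $X/\sigma_j-\psi$ and $(X+v)/\sigma_j-\psi'$ are therefore orthogonal to $F$. So $\Pi_F(\psi'-\psi)=\Pi_Fv/\sigma_j$. Firm nonexpansiveness of convex projections gives

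$$\langle v,\psi'-\psi\rangle_\mu\ge\sigma_j\|\psi'-\psi\|_\mu^2\ge\|\Pi_Fv\|_\mu^2/\sigma_j.\tag{6}$$

Let $v_1,\dots,v_T$ be the columns of $K_j^{1/2}$, and put $V_l=\langle v_l,\psi\rangle_\mu$. Each $V_l$ is bounded, Borel, and Lipschitz along lines parallel to $v_l$. By (6), almost everywhere,

$$\sigma_j\sum_l\partial_{v_l}V_l\ge\sum_l\|\Pi_Fv_l\|_\mu^2=\operatorname{Tr}(\Pi_F\mathcal K_j).$$

Among vectors supported on $\{|\psi|<1\}$, the space $F$ has codimension at most $\dim W$. Also $\mu\{|\psi|=1\}\le\|\psi\|_\mu^2$. Hence (4) gives

$$\operatorname{Tr}(\Pi_F\mathcal K_j)\ge\tfrac12-\|\psi\|_\mu^2-\sqrt{\dim W}\,\|\mathcal K_j\|_{\rm HS}\ge\tfrac14-\|\psi\|_\mu^2.$$

On the other hand, $\sum_lV_l^2=\langle\psi,\mathcal K_j\psi\rangle_\mu\le256\|\psi\|_\mu^2/d_j$, because $\psi\perp W$. Integration by parts along lines and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_l\partial_{v_l}V_l=-\mathbb E\sum_lV_l\,v_l^\top\rho\le\frac{16q}{\sqrt{d_j}}\sqrt{\operatorname{Tr}(K_jJ)}=\frac{16q}{\sigma_j}.$$

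Thus $1/4\le q^2+16q$, which proves (5).

*Step 2: Separating the scales.* Applying (5) with uniform $\mu$ and $W=\{0\}$ gives $\sigma_j\lesssim\mathbb E\|X\|_\infty$ for each $j$. We may therefore discard the at most eight indices with $d_j<256$. After splitting the rest into twelve residue classes and relabeling, we may assume that $d_1\ge256$ and $d_{j+1}\ge2^{12}d_j$.

*Step 3: Iteration.* Let $\mathcal V_j=\sum_{i\le j}\operatorname{range}P_i$. Starting from the uniform measure $\mu_L$, we construct positive probability vectors $\mu_L,\dots,\mu_0$. Each $\mu_j$ will be a Borel function of $X$, invariant under shifts along $\mathcal V_j$, with

$$\int K_i(k,k)\,d\mu_j\ge\tfrac12,\qquad\|\mu_j\|_i\le(1+2^{i-j})\,d_i^{-1/2}\qquad(i\le j).\tag{7}$$

Given $\mu_j$, form the operators on $L^2(\mu_j)$ and let $W_j$ be the span of:

- the constant vector;
- the eigenvectors of $\mathcal K_j$ with eigenvalue above $256/d_j$;
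- for each $i<j$, the range of $P_i$, the vector $(K_i(k,k))_k$, and the eigenvectors of $\mathcal Q_i$ with eigenvalue above $4^{i-j}/d_i$.

The operators have trace at most one, so

$$\dim W_j\le1+\frac{d_j}{256}+\sum_{i<j}\big(2d_i+1+4^{j-i}d_i\big)\le\frac{d_j}{128}+2d_j\sum_{m\ge1}2^{-10m}<\frac{d_j}{64}.$$

Step 1 applies and produces $\psi_j$. Define

$$\mu_{j-1}=(1+\psi_j/2)\,\mu_j.$$

This vector is positive. Since $\psi_j\perp W_j$, the total mass and the integrals of $K_i(k,k)$ for $i<j$ are unchanged. For the same reason, $\|\psi_j\mu_j\|_i\le2^{i-j}d_i^{-1/2}$ for $i<j$. This proves (7) for $j-1$.

Since $\mathcal V_{j-1}\subset W_j$, shifting $X$ along $\mathcal V_{j-1}$ does not change the nearest point $\psi_j$. So $\mu_{j-1}$ has the required invariance. Finally,

$$2\|X\|_\infty\ge\int X\,d\mu_0-\int X\,d\mu_L=\frac12\sum_j\langle\psi_j,X\rangle_{\mu_j}.$$

Taking expectations and using (5) completes the proof. ∎

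### B. Arbitrary Spectra

For $j\ge1$, put $\tau_j=(2^{-j}g^*(2^{-j}))^{1/2}$. Monotonicity of $g^*$ gives $\Lambda_-(g)\asymp\sum_j\tau_j$.

*Corollary 1:* Every spectrum satisfies $a(g)\gtrsim\Lambda_-(g)$.

*Proof:* Assume that $a(g)<a<\infty$, and fix $L$. For $j\le L$, choose a symmetric set $E_j$ of measure $2^{-j}$ on which $g\ge g^*(2^{-j})$. Put $R_j=\Sigma_T(1_{E_j})$ and $d_j=2^{-j}T$. Then $0\preceq R_j\preceq\mathrm{Id}$, and the diagonal entries of $R_j$ equal $2^{-j}$. By Parseval's identity, $\operatorname{Tr}(R_j^2)/T\to2^{-j}$ as $T\to\infty$.

Obtain $P_j$ from $R_j$ by setting the eigenvalues below $1/2$ to zero. Then $\operatorname{rank}P_j\le2d_j$ and

$$\operatorname{Tr}(R_j-P_j)\le2\operatorname{Tr}(R_j-R_j^2)=o(T).$$

For large $T$, these matrices, listed in reverse order, satisfy the hypotheses of Theorem 2.

Let a smoothed $X\in[-a,a]^T$ mask $\Sigma_T(g)$. It also masks $g^*(2^{-j})P_j$, so Lemma 1 gives $g^*(2^{-j})\operatorname{Tr}(P_jJ(X))\le2d_j$. Thus $\sigma_j\ge\tau_j/\sqrt2$ and $a\gtrsim\sum_{j\le L}\tau_j$. Let $L\to\infty$. ∎

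## V. Policies and Sharpness

Put $t_k=2^{1-2^k}$ for $k\ge0$, and define $S_k,m_k\ge0$ by

$$S_k^2=\int_0^{t_k}g^*,\qquad m_k^2=\int_{t_{k+1}}^{t_k}g^*.$$

Split the integral defining $\Lambda_+$ at the points $t_k$. Since $S_0\le\sqrt2S_1$ and $m_k\le S_k\le\sum_{l\ge k}m_l$, we obtain

$$\Lambda_+(g)\asymp\sum_k2^{k/2}S_k\asymp\sum_k2^{k/2}m_k.\tag{8}$$

### A. A Policy for Every Placement

The policy clips Gaussian noise and adds independent squared-cosine noise to cover the clipped samples.

*Lemma 2:* Suppose that $0\preceq\Sigma\preceq RS^2\,\mathrm{Id}$ with $R\ge1$, and that the diagonal entries of $\Sigma$ are at most $S^2$. Then $\Sigma$ is masked by a vector with $\|X\|_\infty\lesssim S\sqrt{\log(2R)}$.

*Proof:* Take $S=1$ and $h^2=2\log(\pi^2R)$. Let $G\sim N(0,\Sigma)$, and put

$$X_k=\max(-h,\min(G_k,h))+\xi_k.$$

Let $D$ be the diagonal matrix of the indicators of $|G_k|>h$. Then $\mathbb ED\preceq e^{-h^2/2}\mathrm{Id}$. Write $\omega^2=\operatorname{Var}\varphi(X)$. Integrating by parts in $G$ and in $(\xi_k)$, respectively, gives

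$$|\Sigma^{1/2}\mathbb E[(\mathrm{Id}-D)\nabla\varphi(X)]|\le\omega,\qquad|\mathbb E[D\nabla\varphi(X)]|\le\pi e^{-h^2/4}\omega=\omega/\sqrt R.$$

Hence $|\Sigma^{1/2}\mathbb E\nabla\varphi(X)|\le2\omega$, so $2X$ masks $\Sigma$. ∎

*Proposition 1:* Every spectrum satisfies $a(g)\lesssim\Lambda_+(g)$.

*Proof:* Choose nested symmetric sets $E_k$ of measure $t_k$ that carry the largest values of $g$. Put $g_k=g1_{E_k\setminus E_{k+1}}$. Then $\int g_k\le S_k^2$ and $g_k\le g^*(t_{k+1})\le S_k^2/t_{k+1}$. Lemma 2 gives $a(g_k)\lesssim2^{k/2}S_k$. Apply (3) and (8). ∎

### B. The Cheapest Placement

*Proposition 2:* If $g$ is nonincreasing in $|\theta|$, then $a(g)\lesssim\Lambda_-(g)$.

*Proof:* For an integer $M\ge1$, let $h$ be the sequence with $\hat h(\theta)=M(1-2M|\theta|)_+$. This Fejér kernel is nonnegative and satisfies $\sum_nh(k-nM)=1$. Therefore $X_k=\sum_n\xi_nh(k-nM)$ lies in $[-1,1]$. By Lemma 1 and the sampling theorem, $X$ masks the form

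$$\frac1{\pi^2}\sum_n\Big(\sum_k\alpha_kh(k-nM)\Big)^2=\frac1{\pi^2M}\int|\hat\alpha|^2\hat h^2\ge\frac M{4\pi^2}\int_{|\theta|\le1/(4M)}|\hat\alpha|^2.$$

Hence $a(1_{\{|\theta|\le2^{-j}\}})\lesssim2^{-j/2}$ for $j\ge2$. For $j=1$, use $X_k=\xi_k$. Finally, $g\le\sum_{j\ge1}g^*(2^{-j})1_{\{|\theta|\le2^{-j}\}}$ almost everywhere, so (3) applies. ∎

### C. The Most Expensive Placement

*Proposition 3:* For every spectrum $g$ there is a spectrum $\tilde g$ with $\tilde g^*=g^*$ and $a(\tilde g)\gtrsim\Lambda_+(g)$.

*Proof:* We may assume that $g$ is integrable. For $k\ge6$, put $n=n_k=2^{k-2}$ and $q=n/2$. For each of the $q$ integers $i\in(3n/2,2n]$, let

$$B_i=\big[2^{-i},\ 2^{-i}+(t_k-t_{k+1})/(2q)\big].$$

These intervals have length at most $2^{-4n}$ and are disjoint, also across different $k$. On $B_i$, let $\tilde g$ be a horizontally rescaled copy of $g^*$ restricted to $(t_{k+1},t_k)$, and reflect it to $-B_i$. Place the remaining values symmetrically on the unused set. Then $\tilde g^*=g^*$.

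Fix $k$ with $m_k>0$. Put $\sigma^2=m_k^2/q=2\int_{B_i}\tilde g$. Let a smoothed $X=(X_l)_{0\le l<4^n}$ mask $\Sigma=\Sigma_{4^n}(\tilde g)$. Divide its indices into $2^n$ consecutive blocks of length $2^n$, numbered from zero. Let $M_u$ be the maximum of $X$ on block $u$, attained at $l_u$. We claim that

$$\mathbb E\Delta\ge\frac{\sqrt q\,m_k}{21},\qquad\text{where}\quad\Delta=\max_uM_u-2^{-n}\sum_uM_u.\tag{9}$$

Define vectors in $\mathbb C^q=\mathbb R^{2q}$ by

$$v(l)_i=\frac2{\sigma^2}\int_{B_i}\mathrm e(l\theta)\tilde g(\theta)\,d\theta,\qquad z(u)_i=\mathrm e(u2^{n-i}).$$

For $l$ in block $u$ and $\theta\in B_i$, we have $|l\theta-u2^{n-i}|\le2^{-2n}+2^{n-i}\le2^{-8}$. Hence $|v(l)-z(u)|\le\sqrt q/4$.

Each real coordinate $v_p$ of $v$ is a direction in $\mathbb R^{4^n}$. The Cauchy–Schwarz inequality gives $|\alpha^\top v_p|\le(\alpha^\top\Sigma\alpha)^{1/2}/\sigma$. By (2), for Lipschitz $\varphi$,

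$$|\mathbb E\partial_{v_p}\varphi(X)|\le(\operatorname{Var}\varphi(X))^{1/2}/\sigma.\tag{10}$$

Let $w_u\propto e^{\beta M_u}$ be probability weights with $\beta=4/\sigma$, and put $V=\sum_uw_uz(u)$. Then $|V|^2\le q$. By Jensen's inequality, the relative entropy of $w$ with respect to the uniform law is at most $\beta\Delta$.

For uniform $u$, the variables $z(u)_i$ are martingale differences of modulus one. Indeed, $z(u)_i$ depends on the lowest $i-n$ binary digits of $u$, and flipping the highest of these changes its sign. Thus $\log\mathbb E_ue^{\langle y,z(u)\rangle}\le|y|^2/2$ for all $y\in\mathbb R^{2q}$. The entropy inequality with $y=V$ now gives $|V|^2\le2\beta\Delta$.

Differentiating the weights gives, almost everywhere,

$$\sum_p\partial_{v_p}V_p=\beta\sum_uw_u\langle z(u)-V,v(l_u)\rangle\ge\beta\big(q-|V|^2-q/4\big).$$

By (10), the expectation of the left side is at most $\sqrt2\,q/\sigma$. Therefore $3q/4-8\mathbb E\Delta/\sigma\le\sqrt2\,q/4$, which proves (9).

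Finally, take a smoothed $X\in[-a,a]^T$ masking $\Sigma_T(\tilde g)$, with $T=2^{n_{N+1}}$. Let $A_k$ be the average of the expected maxima over its consecutive blocks of length $2^{n_k}$. Since $n_{k+1}=2n_k$, (9) gives $A_{k+1}-A_k\gtrsim2^{k/2}m_k$ for $6\le k\le N$. This is trivially true when $m_k=0$. Summing and letting $N\to\infty$ yields $a\gtrsim\sum_{k\ge6}2^{k/2}m_k$. The terms with $k<6$ are controlled by (3), and (8) completes the proof. ∎

### D. The Required Battery

*Theorem 3:* Every spectrum $g$ satisfies

$$\inf_{h^*=g^*}a(h)\asymp\Lambda_-(g),\qquad\sup_{h^*=g^*}a(h)\asymp\Lambda_+(g),$$

where $h$ ranges over spectra. If, for some $B\ge1$,

$$tg^*(t)\le B\,t'g^*(t')\qquad(0<t\le t'\le1/2),\tag{11}$$

then $\Lambda_-(g)\lesssim a(g)\lesssim B\Lambda_-(g)$.

*Proof:* The first assertion combines Corollary 1 and Propositions 1–3. Under (11), $\tau_j^2\le B\tau_i^2$ for $i\le j$. Hence $m_k^2\le\sum_{2^k\le j<2^{k+1}}\tau_j^2\le B2^k\tau_{2^k}^2$, and

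$$\sum_k2^{k/2}m_k\le\sqrt B\sum_k2^k\tau_{2^k}\le2B\sum_j\tau_j.$$

Now use (8). ∎

By Theorem 1, these estimates give the required capacity when applied to $f/(4\sin^2\pi\theta)$, and the required rate when applied to $f$.

*Example 1:* Suppose that $g^*(t)$ is comparable to $t^{-1}\log^{-\alpha}(e/t)$ near zero. Wherever the peaks of $g$ lie, some finite battery supports $f=4g\sin^2\pi\theta$ if and only if $\alpha>2$. The variance condition requires only $\alpha>1$.

*Example 2:* If $g$ is the indicator of a symmetric set of measure $t$, the required capacity lies between the orders $\sqrt t$ and $\sqrt{t\log(e/t)}$. Both occur, so placement can matter when (11) fails.

## VI. Extensions

Let $A$ be an invertible real convolution matrix on a finite abelian group of order $T\ge2$. Denote its singular values by $\lambda_1\ge\dots\ge\lambda_T$, and put

$$\Phi(A)=\frac1T\Big(\sum_i\lambda_i^{2/3}i^{-1/3}\Big)^{3/2},\qquad\bar\lambda=\frac1T\sum_i\lambda_i.$$

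Covariance arguments such as those of [6] lead to $\bar\lambda$. Grouping the indices dyadically shows that $\Phi(A)\gtrsim\bar\lambda$. In Corollary 2 below, their ratio has order $\sqrt{\log T}$.

### A. Convolution Constraints

*Theorem 4:* Every bounded random vector $b$ with a score satisfies

$$\mathbb E\|Ab\|_\infty\,\big(\operatorname{Tr}J(b)/T\big)^{1/2}\gtrsim\Phi(A).$$

*Proof:* Order the characters by singular value. For $1\le j\le\log_2(T+1)$, let $P_j$ be the real part of the projection onto the characters numbered $2^{j-1},\dots,2^j-1$. These matrices satisfy Theorem 2 with $d_j=2^{j-1}$.

Put $e_j=\operatorname{Tr}(P_jJ(b))$ and $u_j=d_j\lambda_{2^j-1}$. Then $\sum_je_j\le\operatorname{Tr}J(b)$ and $\operatorname{Tr}(P_jJ(Ab))\le e_j/\lambda_{2^j-1}^2$. Theorem 2 and Hölder's inequality give

$$\sqrt T\,\mathbb E\|Ab\|_\infty\gtrsim\sum_j\frac{u_j}{\sqrt{e_j}}\ge\frac{(\sum_ju_j^{2/3})^{3/2}}{(\sum_je_j)^{1/2}}.$$

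By monotonicity, $\sum_ju_j^{2/3}\gtrsim\sum_i\lambda_i^{2/3}i^{-1/3}$. ∎

### B. Differential Privacy

*Theorem 5:* There is a universal $\varepsilon_0>0$ with the following property. Let $0<\varepsilon+\delta\le\varepsilon_0$ and $m\ge1/(\varepsilon+\delta)$. Let $\mathcal M$ be a mechanism on $\{0,\dots,m\}^T$ that is $(\varepsilon,\delta)$-differentially private for changes of one entry by one. Then

$$\max_s\mathbb E\|\mathcal M(s)-As\|_\infty\gtrsim\frac{\Phi(A)}{\varepsilon+\delta}.$$

*Proof:* Clipping each output to the range of the true answers preserves privacy and does not increase the error. So assume that $\mathcal M$ is bounded. Take $s$ uniform, and put $Z=s-A^{-1}\mathcal M(s)$. For each coordinate vector $e_i$, the total variation distance between $Z$ and $Z+e_i$ is at most $\varepsilon+\delta+1/(m+1)$, and hence at most $\zeta=2(\varepsilon+\delta)$.

Define $\|b\|=\|Ab\|_\infty/\mathbb E\|AZ\|_\infty$. Let $Q$ be the infimum of $(\mathbb E\|X\|)^2\operatorname{Tr}J(X)/T$ over bounded $X$ with a score. Then $0<Q<\infty$. By Theorem 4, it suffices to prove $Q\lesssim\zeta^2$.

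Take a nearly optimal vector, rescale it, and permute its coordinates by a uniformly random group translation. This gives $X'$ with $\mathbb E\|X'\|=1$ and $J(X')\preceq\bar J$, where $\bar J\succ0$ has constant diagonal $D\le2Q$.

Put $\eta=2^{-12}$ and $h=\zeta/\eta$, and choose $\varepsilon_0$ so that $h\le\eta$. Define $\Sigma$ by $\Sigma^{-1}=h^2\bar J/D$. Let $Y_t=Z+\sqrt t\,G$, where $G\sim N(0,\Sigma)$ and $Z,G,X'$ are independent. Denote the density of $Y_t$ by $p_t$, and put

$$\rho_t=\nabla\log p_t,\qquad H_t=\nabla^2\log p_t,\qquad F(t)=\mathbb E|\rho_t(Y_t)|^2.$$

The diagonal entries of $\Sigma^{-1}$ equal $h^2$. Convolution with $G$ therefore gives $\mathbb E\rho_{1,i}^4\le3h^4$ and $\|\partial_i^2p_1\|_{L^1}\le h^2$. By Taylor's formula,

$$\mathbb E|\rho_{1,i}|=\|\partial_ip_1\|_{L^1}\le2\zeta+h^2/2\le3\eta h.$$

Hölder's inequality yields $\mathbb E\rho_{1,i}^2\le(3\eta h)^{2/3}(3h^4)^{1/3}\le h^2/64$. So $F(1)\le Th^2/64$.

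Both $p_t$ and $\partial_ip_t$ solve the heat equation with generator $\mathcal L=\frac12\operatorname{Tr}(\Sigma\nabla^2)$. Consequently,

$$(\partial_t-\mathcal L)\frac{(\partial_ip_t)^2}{p_t}=-p_t\,(H_t\Sigma H_t)_{ii}.$$

Integration gives the usual dissipation identity $F'(t)=-\mathbb E\operatorname{Tr}(H_t\Sigma H_t)$. There are no boundary terms, because $Z$ is bounded. Hence some $t\in[1,2]$ has $\mathbb E\operatorname{Tr}(H_t\Sigma H_t)\le F(1)$, and $F(t)\le F(1)$.

By Tweedie's formula, $\Pi(y)=\mathbb E[Z|Y_t=y]=y+t\Sigma\rho_t(y)$. Put $X=\Pi(Y_t)+X'$. This vector is bounded, and $\mathbb E\|X\|\le2$. Write $e_i=\partial_i\Pi-t\Sigma H_te_i$. Integrating the first part in $Y_t$ and the second in $X'$ gives

$$\mathbb E\partial_i\varphi(X)=-\mathbb E\big[\varphi(X)\big(\rho_{t,i}-t\rho'^\top\Sigma H_te_i\big)\big],$$

where $\rho'$ is the score of $X'$. It is centered and independent of $Y_t$, and $\Sigma\bar J\Sigma=(D/h^2)\Sigma$. So $\operatorname{Tr}J(X)\le(1+4D/h^2)F(1)$, and therefore

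$$Q\le\frac{4(h^2+4D)}{64}\le\frac{h^2}{16}+\frac Q2.$$

Thus $Q\le h^2/8\lesssim\zeta^2$. ∎

*Corollary 2:* Fix $\alpha\ge0$ and $B\ge1$. Suppose that $i\lambda_i/(T\log^\alpha(2i))$ is at most $B$ for all $i$, and at least $1/B$ for $i\le T^{1/B}$. With constants depending on the fixed parameters:

1. The infimum of $\operatorname{Tr}J(b)$ over densities on $\{\|Ab\|_\infty\le1\}$ has order $T\log^{2\alpha+3}T$.
2. For fixed $\varepsilon,\delta>0$ and any $m$ as in Theorem 5, the optimal worst-case expected maximum error has order $\log^{\alpha+3/2}T$. Gaussian noise attains it.

*Proof:* The hypotheses make $\Phi(A)$ of order $\log^{\alpha+3/2}T$ and $\bar\lambda$ of order $\log^{\alpha+1}T$. Theorems 4 and 5 give the lower bounds.

The matrix $|A|=(AA^\top)^{1/2}$ has diagonal $\bar\lambda$ and norm at most $T\bar\lambda$. By Lemma 2, it is masked by a smoothed $X$ bounded by some $a\lesssim(\bar\lambda\log T)^{1/2}$. Then $b=A^{-1}X/a$ is feasible and $J(b)\preceq a^2|A|$, which proves part 1.

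For part 2, the Gaussian factorization mechanism [6] adds noise of covariance $C_{\varepsilon,\delta}\bar\lambda|A|$. Its expected maximum error is $O_{\varepsilon,\delta}(\bar\lambda\sqrt{\log T})$. ∎

For summation operators, these exponents are familiar from [8]–[11]. The counting results [10], [11] also cover binary inputs, which Theorem 5 does not. The new point is that, for convolutions, the singular values alone force these exponents, on every finite abelian group and for every arrangement of the frequencies.

## VII. Conclusions and Future Work

For an ideal battery and unrestricted positive loads, we have found the orders of the least and greatest capacity required by charge spectra with a given distribution. Under (11), the two agree up to a factor of order $B$. Both the battery converse and the bounds for private convolution follow from Theorem 2.

The constants have not been optimized. When (11) fails, we have not determined $a(g)$ for every individual placement. For policies that observe the consumption, our converse uses the unbounded load range, and the corresponding question for bounded loads is not settled here.
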